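\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Error Feedback with Biased Compression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback is the standard way to make distributed SGD work with
\emph{biased} compressors. Beznosikov, Horv\'ath, Richt\'arik and Safaryan
proved three convergence rates for this method on smooth, strongly convex
problems with heterogeneous data. Their proof, like its later simplifications,
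combines a perturbed descent lemma with a separate bound on the error memory. We
show that neither is needed. When a quadratic potential is expanded as a whole,
the memory enters through a single concave quadratic, which is handled by
completing the square before any property of the objective is used. What remains
is the usual analysis of SGD. We recover all three rates with explicit constants
from one lemma and one telescoping sum.
\end{abstract}

\section{Introduction}

When a model is trained on many machines, sending gradients can cost more than
computing them. We study this situation through the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which the loss $f_i$ is known only to worker $i$, and the $n$ losses may
differ arbitrarily from one another.

\subsection{Distributed optimization with compression}

Workers can save bandwidth by compressing their messages, for example by sending
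only the largest coordinates. Such compressors are biased, and averaging the
compressed gradients can diverge even on quadratics \citep[Section~5.2]{BHRS}.
In \emph{error feedback} \citep{Seide}, each worker stores the part of its
message that was lost and adds this memory to the next message. The main theorem
of \citet[Section~5.4]{BHRS} shows that the resulting method solves
\eqref{eq:problem}, and gives its rate under three schedules of stepsizes and
averaging weights.

\subsection{Contributions}

Our aim is a simpler proof of that theorem.

\begin{itemize}
\item[(a)] We show that error feedback satisfies the one-step inequality of plain
SGD, with the squared distance replaced by a potential and with a larger second
moment; see \eqref{eq:sgd}. This takes one expansion and one use of Young's
inequality. It needs no smoothness, no convexity and no bound on the stepsize.
The memory comes out with a negative sign, so its size never has to be estimated.

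\item[(b)] We deduce the whole theorem of \citet{BHRS}, with the same schedules
and the same dependence on every parameter (Theorem~\ref{thm:main}). The
potential does not involve the stepsize, so one summation serves all three
schedules. Table~\ref{tab:proofs} compares the ingredients with those of earlier
proofs.

\item[(c)] We check that the shortcut also yields the sharper constant-stepsize
bound found in later work, with linear speedup in $n$
(Corollary~\ref{cor:speedup}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\hline
 & \citet{BHRS} & \citet{Stich20} & This work\\
\hline
Perturbed descent lemma & used & used & not used\\
Separate bound on the memory & unrolled recursion & one-step recursion & not used\\
Slowly varying sequences & used & not used & not used\\
\hline
Covers decreasing stepsizes & yes & no & yes\\
Covers noise growing with the gradient & yes & no & yes\\
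\hline
\end{tabular}
\caption{Ingredients and scope of three analyses of distributed error feedback.}
\label{tab:proofs}
\end{table}

\subsection{Related work}

\citet{SCJ} analyzed error feedback through the \emph{virtual iterate}, that is,
the iterate minus the memory, following the perturbed iterate method of
\citet{Mania}. For one worker, \citet{SK} proved a descent lemma for the virtual
iterate and controlled its perturbation by unrolling the memory against slowly
varying stepsizes and weights. The distributed analyses of \citet{BHRS} and
\citet{Gorbunov} follow this plan.

The closest work to ours, and the simplest earlier argument we know, is that of
\citet{Stich20}. It keeps the descent lemma and the recursion for the memory, but
joins them in a Lyapunov function instead of unrolling. It treats constant
stepsizes and bounded variance, with a global dissimilarity bound in place of
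convexity of the $f_i$. \citet{Qian} also put the memory into a Lyapunov
function. \citet{BTD25,BTD26} found optimal Lyapunov functions, with computer
assistance, when gradients are exact and all $f_i$ share a minimizer. For one
worker, their function has the same shape as ours, with a weight that depends
only on the compression level. EF21 \citep{EF21} and EControl \citep{EControl}
are different algorithms, and we do not consider them here.

Thus the virtual iterate and the form of our potential are borrowed. So are the
weighted summation and the stepsize tuning \citep{LSB,Stich19,SK}. Our
contribution is the direct derivation of \eqref{eq:sgd}, which replaces the
descent lemma, the memory bound and the step that combines them.

\subsection{Basic notation and definitions}

The space $\R^d$ carries the Euclidean inner product and norm. A differentiable
function $\phi$ is \emph{$L$-smooth} if
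$\phi(x)-\phi(z)-\ip{\nabla\phi(z)}{x-z}$ is at most $\frac L2\|x-z\|^2$ for all
$x,z$, and \emph{$\mu$-strongly convex} if the same quantity is at least
$\frac\mu2\|x-z\|^2$. If both hold, then $\mu\le L$.

We collect the workers' vectors into tuples $u=(u_1,\dots,u_n)$ and write
\[
\bar u:=\frac1n\sum_{i=1}^n u_i,\qquad
\ip{u}{v}:=\frac1n\sum_{i=1}^n\ip{u_i}{v_i},\qquad
\|u\|^2:=\ip{u}{u}.
\]
A vector $z\in\R^d$ is identified with the tuple $(z,\dots,z)$, which has the
same norm. Then $\ip{u}{z}=\ip{\bar u}{z}$ and $\|\bar u\|\le\|u\|$.

\section{Distributed Setting}

\subsection{Biased compressors and error feedback}

We use the class of contractive compressors \citep{SCJ}, in the notation of
\citet{BHRS}.

\begin{definition}
For $\delta\ge1$, the class $\mathbb{B}^3(\delta)$ consists of the possibly
random maps $\cC:\R^d\to\R^d$ such that
\begin{equation}\label{eq:compressor}
\E\|z-\cC(z)\|^2\le\Big(1-\frac1\delta\Big)\|z\|^2
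\qquad\text{for all } z\in\R^d.
\end{equation}
\end{definition}

The method is Algorithm~\ref{alg}. Compressors use fresh randomness in each
round, so \eqref{eq:compressor} holds conditionally on the past and on the
current stochastic gradients.

\begin{algorithm}[ht]
\caption{Distributed SGD with error feedback}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^d$, compressors $\cC_i^k\in\mathbb{B}^3(\delta)$,
stepsizes $\eta^k$, weights $w^k>0$, horizon $K\ge1$
\STATE Set $e_i^0=0$ for every $i$
\FOR{$k=0,\dots,K$}
\STATE Worker $i$ draws a stochastic gradient $g_i^k=\nabla f_i(x^k)+\xi_i^k$
\STATE Worker $i$ sends $m_i^k=\cC_i^k(e_i^k+\eta^k g_i^k)$ and stores
$e_i^{k+1}=e_i^k+\eta^k g_i^k-m_i^k$
\STATE The server broadcasts $x^{k+1}=x^k-\bar m^k$
\ENDFOR
\STATE \textbf{Output:} $\hat x^K=\frac1{W^K}\sum_{k=0}^K w^kx^k$, where
$W^K=\sum_{k=0}^K w^k$
\end{algorithmic}
\end{algorithm}

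\subsection{Complexity theory}

Let $\E_k$ denote expectation conditional on everything before round $k$.

\begin{assumption}\label{as:noise}
Given the past, $\xi_1^k,\dots,\xi_n^k$ are independent and have mean zero. There
are constants $B,C\ge0$ such that
$\E_k\|\xi_i^k\|^2\le B\|\nabla f_i(x^k)\|^2+C$ for all $i$ and $k$.
\end{assumption}

This is the noise model of \citet{BHRS}, who invoke independence within their
proof. Let $x^\star$ minimize $f$, and put $f^\star:=f(x^\star)$,
$R:=\|x^0-x^\star\|$ and
\[
D:=\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2,\qquad
M:=2\delta+B,\qquad
\sigma^2:=C\Big(1+\frac1n\Big)+D\Big(\frac{2B}n+3\delta\Big).
\]
In these terms, the five constants of their theorem are
\[
A_1=\frac{M^2L^2R^2}{\mu},\quad A_2=\frac{\sigma^2}{\mu},\quad
A_3=MLR^2,\quad A_4=\frac{28ML}{\mu},\quad A_5=\sigma R.
\]

\begin{theorem}[\citealp{BHRS}, with explicit constants]\label{thm:main}
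Suppose that every $f_i$ is convex and $L$-smooth, that $f$ is $\mu$-strongly
convex with $\mu>0$, and that Assumption~\ref{as:noise} holds. Put
$\eta_{\max}:=\frac1{14ML}$. Then Algorithm~\ref{alg} has the following
guarantees.
\begin{itemize}
\item[(i)] \textbf{Decreasing stepsizes, linear weights.} If
$\eta^k=\frac4{\mu(\kappa+k)}$ and $w^k=\kappa+k$ with $\kappa=\frac{56ML}{\mu}$,
then
\[
\boxed{\E f(\hat x^K)-f^\star\le\frac{1568A_1}{K^2}+\frac{8A_2}{K}.}
\]
\item[(ii)] \textbf{Constant stepsize, exponential weights.} Let
$\ell:=\log(3+\mu^2R^2K^2/\sigma^2)$. If
$\eta^k=\eta=\min\{\eta_{\max},\frac{2\ell}{\mu K}\}$ and
$w^k=(1-\mu\eta/2)^{-(k+1)}$, then
\[
\boxed{\E f(\hat x^K)-f^\star\le
14A_3\exp\Big[-\frac K{A_4}\Big]+\frac{3\ell A_2}{K}.}
\]
\item[(iii)] \textbf{Constant stepsize, equal weights.} If
$\eta^k=\eta=\min\{\eta_{\max},\frac{R}{\sigma\sqrt K}\}$ and $w^k=1$, then
\[
\boxed{\E f(\hat x^K)-f^\star\le\frac{14A_3}{K}+\frac{2A_5}{\sqrt K}.}
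\]
\end{itemize}
When $\sigma=0$, parts (ii) and (iii) hold with $\eta=\eta_{\max}$ and without
their second terms.
\end{theorem}

Three comments relate this to the original statement. First, that statement takes
every $f_i$ to be $\mu$-strongly convex, which implies our hypothesis. Second, it
specifies the stepsize in (ii) and (iii) only as $\eta\le\eta_{\max}$. As its
proof makes clear, a suitably tuned $\eta$ is meant. The rates cannot hold for
all such $\eta$, because $\hat x^K\to x^0$ as $\eta\to0$. We display the tuned
values, and \eqref{eq:ii} and \eqref{eq:iii} give bounds for every
$\eta\in(0,\eta_{\max}]$. Third, when $B=C=D=0$, part (ii) gives linear
convergence, with $\mathcal{O}(\delta\frac L\mu\log\frac1\varepsilon)$ rounds
sufficing for accuracy $\varepsilon$.

\section{Error Feedback Satisfies the SGD Recursion}\label{sec:step}

\subsection{One step of the method}

We track the potential
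\[
V^k:=\|x^k-\bar e^k-x^\star\|^2+\frac{\delta}{M}\|e^k\|^2,
\qquad\text{for which}\qquad V^0=R^2.
\]
In one step, each of its two squares produces a term linear in the memory.
Estimating these terms separately is what leads to a descent lemma and a memory
bound. We add them first. Their sum is a single inner product with $e^k$, and the
contraction \eqref{eq:compressor} supplies the negative square that absorbs it.

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:main}, if $0\le\eta^k\le\frac1{12ML}$,
then
\begin{equation}\label{eq:step}
\E_kV^{k+1}\le\Big(1-\frac{\mu\eta^k}2\Big)V^k
-\eta^k\big(f(x^k)-f^\star\big)+(\eta^k)^2\sigma^2.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ from $V,e,g,\eta$, and write
\[
y:=x^k-x^\star,\qquad s:=f(x^k)-f^\star,\qquad
h:=\big(\nabla f_i(x^k)\big)_{i=1}^n,\qquad c:=\frac{\delta-1}{M}.
\]
Thus $\E_kg=h$ and $\bar h=\nabla f(x^k)$.

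\smallskip\noindent\emph{Compression.}
The average message is subtracted from both the iterate and the average memory,
so $x^{k+1}-\bar e^{k+1}=x^k-\bar e-\eta\bar g$. Apply \eqref{eq:compressor} to
$e^{k+1}$ and expand, using $\ip{\bar e}{\bar h}=\ip{e}{\bar h}$:
\begin{align*}
\E_kV^{k+1}
&\le\E_k\big[\|y-\bar e-\eta\bar g\|^2+c\|e+\eta g\|^2\big]\\
&=V-2\eta\ip{y}{\bar h}-\frac1M\|e\|^2+2\eta\ip{e}{\bar h+ch}
+\eta^2\,\E_k\big[\|\bar g\|^2+c\|g\|^2\big].
\end{align*}
Young's inequality $2\eta\ip{e}{u}\le\frac1{2M}\|e\|^2+2M\eta^2\|u\|^2$ now gives
\begin{equation}\label{eq:sgd}
\boxed{\E_kV^{k+1}\le V-2\eta\ip{y}{\bar h}-\frac1{2M}\|e\|^2+\eta^2S,}
\end{equation}
where $S:=2M\|\bar h+ch\|^2+\E_k\|\bar g\|^2+c\,\E_k\|g\|^2$ involves gradients
only. The two remaining estimates are those of ordinary SGD.

\smallskip\noindent\emph{Strong convexity.}
We have $2\ip{y}{\bar h}\ge2s+\mu\|y\|^2$. Since $\frac1M\ge3\mu\eta$ and
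$V\le2\|y\|^2+3\|e\|^2$,
\begin{equation}\label{eq:drift}
2\eta\ip{y}{\bar h}+\frac1{2M}\|e\|^2
\ge2\eta s+\frac{\mu\eta}2\big(2\|y\|^2+3\|e\|^2\big)
\ge2\eta s+\frac{\mu\eta}2V.
\end{equation}

\smallskip\noindent\emph{Second moment.}
We have $\|\bar h+ch\|^2=(1+2c)\|\bar h\|^2+c^2\|h\|^2$, and
Assumption~\ref{as:noise} gives
\[
\E_k\|\bar g\|^2\le\|\bar h\|^2+\frac{B\|h\|^2+C}{n},\qquad
\E_k\|g\|^2\le(1+B)\|h\|^2+C.
\]
Collecting terms and using $Mc=\delta-1$, we get
\begin{equation}\label{eq:S}
S\le(2M+4\delta)\|\bar h\|^2+\Big(c(2\delta+B)+\frac Bn\Big)\|h\|^2
+\Big(c+\frac1n\Big)C.
\end{equation}
The first coefficient is at most $4M$, the second is at most
$\delta+\frac Bn\le M$, and $c\le1$. The standard bounds $\|\bar h\|^2\le2Ls$ and
$\|h\|^2\le4Ls+2D$ (Appendix~\ref{app:facts}) therefore yield
$S\le12MLs+\sigma^2$. Hence $\eta^2S\le\eta s+\eta^2\sigma^2$. Substituting this
and \eqref{eq:drift} into \eqref{eq:sgd} proves \eqref{eq:step}.
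\end{proof}

Theorem~\ref{thm:main} follows by summing \eqref{eq:step}; see
Appendix~\ref{app:main}.

\subsection{Linear speedup}

The next result is not needed for Theorem~\ref{thm:main}. It shows that, for a
constant stepsize, compression affects the noise only at order $\eta^2$. Bounds
of this form are due to \citet{Stich20} and \citet{Gorbunov}. Here it is enough
to take a larger $M$.

\begin{corollary}\label{cor:speedup}
Under the hypotheses of Theorem~\ref{thm:main}, let $\eta^k=\eta$ with
$0<\eta\le\frac1{12(2\delta+B)L}$, and let $w^k=(1-\mu\eta/2)^{-(k+1)}$. Then
\[
\E f(\hat x^K)-f^\star\le\frac{R^2}{\eta}\exp\Big[-\frac{\mu\eta K}2\Big]
+\eta\,\frac{C+2BD}{n}+12\eta^2L(\delta-1)\big(C+2(2\delta+B)D\big).
\]
\end{corollary}

\appendix
\part*{Appendix}

\section{Basic Facts and Inequalities}\label{app:facts}

We include the textbook proof of the two gradient bounds used above
\citep[cf.][Theorem~2.1.5]{Nesterov}. If $\psi\ge0$ is $L$-smooth, then
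\[
0\le\psi\Big(x-\frac1L\nabla\psi(x)\Big)\le\psi(x)-\frac1{2L}\|\nabla\psi(x)\|^2,
\]
so $\|\nabla\psi\|^2\le2L\psi$. Taking $\psi=f-f^\star$ gives
$\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$.

Next, the functions
$\psi_i(x):=f_i(x)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{x-x^\star}$ are
nonnegative and $L$-smooth. Their average is $f-f^\star$, because
$\nabla f(x^\star)=0$. Since $\nabla f_i(x)=\nabla\psi_i(x)+\nabla f_i(x^\star)$,
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2
\le\frac2n\sum_{i=1}^n\|\nabla\psi_i(x)\|^2+2D
\le4L\big(f(x)-f^\star\big)+2D.
\]

\section{Proofs of the Convergence Rates}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Suppose that $0<\eta^k\le\frac1{12ML}$ for all $k$, and that
\begin{equation}\label{eq:weights}
\Big(1-\frac{\mu\eta^k}2\Big)\frac{w^k}{\eta^k}\le\frac{w^{k-1}}{\eta^{k-1}}
\qquad\text{for all } k\ge1.
\end{equation}
By \eqref{eq:step} and induction, every $\E V^k$ is finite. Take expectations in
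\eqref{eq:step}, multiply by $w^k/\eta^k$ and sum over $k=0,\dots,K$. The
potentials are nonnegative, so by \eqref{eq:weights} all of them except $V^0=R^2$
can be dropped. Jensen's inequality then gives
\begin{equation}\label{eq:master}
\E f(\hat x^K)-f^\star\le
\frac1{W^K}\Big(\frac{w^0}{\eta^0}R^2+\sigma^2\sum_{k=0}^Kw^k\eta^k\Big).
\end{equation}
It remains to insert the three schedules, each of which has
$\eta^k\le\eta_{\max}$.

\paragraph{(i)} With $t=\kappa+k$, condition \eqref{eq:weights} reads
$t(t-2)\le(t-1)^2$, which is true. We have $w^0/\eta^0=\mu\kappa^2/4$,
$w^k\eta^k=4/\mu$ and $W^K\ge K(K+1)/2$. So the right side of \eqref{eq:master}
is at most
\[
\frac{\mu\kappa^2R^2}{2K^2}+\frac{8\sigma^2}{\mu K}
=\frac{1568A_1}{K^2}+\frac{8A_2}{K}.
\]

\paragraph{(ii)} For any constant stepsize $\eta\in(0,\frac1{12ML}]$, these
weights give equality in \eqref{eq:weights}. Moreover,
$w^0/W^K\le w^0/w^K=(1-\mu\eta/2)^K$. Hence
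\begin{equation}\label{eq:ii}
\E f(\hat x^K)-f^\star\le
\frac{R^2}{\eta}\exp\Big[-\frac{\mu\eta K}2\Big]+\eta\sigma^2.
\end{equation}
For the stated $\eta$, the second term vanishes if $\sigma=0$ and is at most
$2\ell A_2/K$ otherwise. If $\eta=\eta_{\max}$, the first term equals
$14A_3\exp[-K/A_4]$. If $\eta=\frac{2\ell}{\mu K}$, it equals
$\frac{\mu KR^2}{2\ell}\exp[-\ell]$. This is at most $\ell A_2/K$, because
$\ell\ge1$ and $\mu^2R^2K^2\exp[-\ell]\le\sigma^2$.

\paragraph{(iii)} For any constant stepsize $\eta\in(0,\frac1{12ML}]$, equal
weights satisfy \eqref{eq:weights}. Hence
\begin{equation}\label{eq:iii}
\E f(\hat x^K)-f^\star\le\frac{R^2}{\eta K}+\eta\sigma^2.
\end{equation}
The stated $\eta$ satisfies $R^2/\eta\le14A_3+A_5\sqrt K$ and
$\eta\sigma^2\le A_5/\sqrt K$, which proves the claim. In the degenerate case
$R=0<\sigma$, the stated stepsize is zero. Then \eqref{eq:compressor} forces all
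messages to vanish, and $\hat x^K=x^\star$. \qed

\subsection{Proof of Corollary~\ref{cor:speedup}}

The proof of Lemma~\ref{lem:step} uses the value of $M$ only through
$M\ge2\delta+B$ and $12ML\eta\le1$. We may therefore run it with
$M=\frac1{12\eta L}$, so that $c=12\eta L(\delta-1)$. If we keep the coefficients
of $C$ and $D$ that come from \eqref{eq:S}, we obtain \eqref{eq:step} with
$\sigma^2$ replaced by
\[
\frac{C+2BD}{n}+c\,\big(C+2(2\delta+B)D\big).
\]
With this replacement, \eqref{eq:ii} is the claimed bound. \qed

\end{document}
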